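# DEGREE-OPTIMAL SYMBOLIC RELAXATIONS FOR SIGMOID-LIKE NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Networks with sigmoid or tanh activations can be verified by enclosing each activation between two rational functions. A recent construction gives sound, nested, monotone and convergent enclosures, but their degree grows at least linearly with the pre-activation range. We construct enclosures with the same properties and asymptotically minimal degree. For tanh on $[-R,R]$ and gap $\varepsilon$, the minimal degree is $\Phi(R,\Lambda)(1+O(\log\Lambda/\Lambda))$, uniformly in $R\ge1$. Here $\Lambda=\log(1/\varepsilon)+\log\log(e+R)$, and $\Phi$ is given explicitly by elliptic integrals. Without monotonicity, the same law holds with $\log(1/\varepsilon)$ in place of $\Lambda$. Monotonicity therefore has a price: at a fixed gap, it raises the degree from $O(\log R)$ to $(2/\pi^2+o(1))\log R\log\log R$. We also treat off-center intervals and obtain $k$-completeness with an explicit relaxation order.

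## 1 INTRODUCTION

A robustness verifier for a neural network (NN) has to bound the output over a continuum of inputs. For transcendental activations, it usually does so by substituting simpler lower and upper bounds. Linear bounds are the common choice (Zhang et al., 2022), and their remaining error is reduced by branching (Shi et al., 2025).

Anonymous (2026) proposed rational bounds instead, obtained by truncating the exponential series inside the activation. Their main result (Theorems 4.2–4.4 and Lemma 4.5 there) is that these bounds are sound, nested in an order $k$, monotone in the input, and convergent. Hence each instance with a positive margin is certified at some finite order.

The algebraic complexity of the resulting constraints is governed by the degree of the bounds. For tanh on $[-R,R]$, the side conditions of that construction force a degree above $2R-1$ at any accuracy, and $R$ can be exponential in the bit size of the network. In this paper, we determine the least possible degree and attain it. We make three contributions:

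1. We construct sound, nested and monotone relaxations with gap $4^{-k}$ whose degree is nearly logarithmic in $R$ (Theorem 4.2).

2. We prove matching lower bounds, including the leading constant and uniformly in $R$, with and without monotonicity (Theorem 4.3). For off-center intervals, we find the optimal monotone degree up to an absolute factor, and up to an additive constant when the interval is fixed (Theorem 4.5).

3. We derive $k$-completeness at a degree polynomial in the bit size of the instance and in the logarithm of the inverse margin (Corollary 5.1).

## 2 RELATED WORK

We concentrate on rational approximation of tanh, which is equivalent to that of the sigmoid and of the Fermi–Dirac function. Write $L=\log(1/\varepsilon)$. Siu et al. (1994) and Li et al. (2026) join a Taylor approximant to constants by a rational switch, and Tang & Townsend (2026) bound the size of rational networks. Lin et al. (2009) achieve degree $O(L\log R)$. Moussa (2016) computes minimax approximants, reports an empirical error bound, and asks for analytic constructions of comparable accuracy.

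The closest proved bound is that of Beckermann et al. (2022) for Markov functions. Applied to $\tanh(\sqrt w)/\sqrt w$, it gives degree $(2/\pi^2+o(1))L\log R$ as $L,R\to\infty$. By Zolotarev's (1877) result for the sign function, this is sharp when $\log R\gg\log L$. At the other extreme, the rate for fixed $R$ follows from Braess's (1984) theorem on $e^x$. Magnus & Meinguet (2024) treat the exponential on a growing interval. None of these results imposes monotonicity. For monotone rational functions, Bondarenko & Viazovska (2010) prove a Bernstein inequality, which gives a lower bound of order $\log R$. To our knowledge, the sharp law between the two extremes and the sharp monotone law are new.

Our proofs use several known ideas. Interpolation of Markov functions goes back to Gonchar (1978), and our quadrature estimate is a case of (2.4)–(2.5) in Beckermann et al. (2022). Constrained equilibrium measures are due to Rakhmanov (1996), and were applied to rational functions by Beckermann & Gryson (2010) and Beckermann & Güttel (2012). Building such a measure by superposition follows Buyarov & Rakhmanov (1999). Our lower bounds cancel poles by Blaschke products, as in the theory of Adamyan et al. (1971), and use an integral inequality of Newman (1964).

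## 3 PRELIMINARIES

**Neural Networks** An NN $f$ with $m$ hidden layers computes $y^{(\ell)}=W^{(\ell)}x^{(\ell)}+b^{(\ell)}$ and $x^{(\ell+1)}=\sigma(y^{(\ell)})$ from the input $x^{(1)}$, and returns $y^{(m+1)}$.

**Sigmoid-Like Activations** Since $\mathrm{sigmoid}(x)=(1+\tanh(x/2))/2$, enclosing the sigmoid on $I$ with gap $\varepsilon$ is the same problem as enclosing tanh on $I/2$ with gap $2\varepsilon$. We therefore take $\sigma=\tanh$ throughout.

**Robustness** For an input box $X$ and a target class $t$, the margin is $\mathcal L=\min_{t'\ne t}\min_{x\in X}(f_t(x)-f_{t'}(x))$. The NN is robust if $\mathcal L>0$.

**The Degree Function** Let $K(\kappa)=\int_0^{\pi/2}(1-\kappa^2\sin^2u)^{-1/2}du$. For $R,L>0$, the first equation below determines $\theta\in(0,\pi/2)$, and the second defines $\Phi$:

$$
L=\frac{4R}{\pi}\int_0^\theta K(\sin t)\,d\Big(\frac t{\cos t}\Big),\qquad
\Phi(R,L)=\frac{4R}{\pi^2}\int_0^\theta K(\cos t)\,d\Big(\frac t{\cos t}\Big).\tag{1}
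$$

**Lemma 3.1.** *The function $\Phi$ is homogeneous of degree one and increasing in both arguments, and $\Phi(R,\lambda L)\le\lambda\Phi(R,L)$ for $\lambda\ge1$. Moreover,*

$$
\Phi(R,L)=\frac{2L}{\pi^2}\Big(\log\frac{8eR}{L}+o(1)\Big)\ \text{ as }\frac LR\to0,\qquad
\Phi(R,L)\sim\frac{L}{2\log(L/R)}\ \text{ as }\frac LR\to\infty .
$$

Logarithms are natural. The constant $C$, which may change between occurrences, and all implied constants are absolute unless a parameter is declared fixed. We write $L_0$ for a sufficiently large absolute constant.

## 4 OPTIMAL SYMBOLIC RELAXATION FOR SIGMOID-LIKE ACTIVATIONS

The degree of a rational function in lowest terms is the larger of the degrees of its numerator and denominator.

**Definition 4.1.** An *enclosure* on an interval $I$ is a pair of real rational functions without poles in $I$ such that $\sigma_l\le\tanh\le\sigma_u$ on $I$. Its *gap* is $\sup_I(\sigma_u-\sigma_l)$, and its *degree* is the larger of the two degrees. It is *monotone* if both functions are nondecreasing on $I$. Let $N(I,\varepsilon)$ be the least degree of an enclosure with gap at most $\varepsilon$, and let $N^\uparrow(I,\varepsilon)$ be the least degree of a monotone one. Following Anonymous (2026), a sequence of enclosures is a *family of $k$-relaxations* if, for all $k\ge1$ and $x\in I$,

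$$
\sigma_l(x,k)<\sigma_l(x,k+1)<\tanh x<\sigma_u(x,k+1)<\sigma_u(x,k).
$$

We state the construction first. The proofs are in Appendix A.

**Theorem 4.2** ($k$-relaxations)**.** *For every $R\ge1$, there is a monotone family of $k$-relaxations on $[-R,R]$ of the form*

$$
\sigma_l(x,k)=r_k(x)-\tfrac12 4^{-k},\quad \sigma_u(x,k)=r_k(x)+\tfrac12 4^{-k},\quad r_k(x)=\sum_{i=1}^{M}\frac{\beta_i\,x}{x^2+p_i},\tag{2}
$$

*where $M$, $\beta_i>0$ and $p_i>\pi^2/4$ depend on $R$ and $k$. With $\Lambda=\log(4^k\log(e+R))$, its degree satisfies $2M\le\Phi(R,\Lambda)(1+C\log\Lambda/\Lambda)$.*

No other enclosure, nested or not, has an asymptotically smaller degree while being monotone.

**Theorem 4.3** (Optimal degree)**.** *Let $R\ge1$ and $0<\varepsilon\le1/4$. Put $L=\log(1/\varepsilon)$ and $\Lambda=L+\log\log(e+R)$. Then*

$$
N([-R,R],\varepsilon)=\Phi(R,L)\Big(1+O\Big(\frac{\log L}{L}\Big)\Big),\qquad
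N^\uparrow([-R,R],\varepsilon)=\Phi(R,\Lambda)\Big(1+O\Big(\frac{\log\Lambda}{\Lambda}\Big)\Big).
$$

Together with Lemma 3.1, this gives the following.

**Corollary 4.4** (Price of monotonicity)**.** *If $\varepsilon\to0$ and $\log\log(e+R)=o(L)$, then $N^\uparrow\sim N$. If $\varepsilon\le1/4$ is fixed and $R\to\infty$, then $N=O(\log R)$, whereas*

$$
N^\uparrow([-R,R],\varepsilon)\sim\frac{2}{\pi^2}\log R\,\log\log R .
$$

Pre-activation intervals need not be centered. Let $I=[x_l,x_u]$ have half-length $h\ge1$, where one endpoint may be infinite. Put $d=\mathrm{dist}(0,I)$ and $A=\max\{0,\min\{-x_l,x_u\}\}$.

**Theorem 4.5** (General intervals)**.** *There is a monotone family of $k$-relaxations on $I$ with gap $4^{-k}$ and degree at most $N^\uparrow(I,4^{-k}/2)$. Furthermore:*

*(a) If $I$ is fixed and bounded, then $N(I,\varepsilon)$ and $N^\uparrow(I,\varepsilon)$ both equal $\Phi(h,\log(1/\varepsilon))+O(1)$ as $\varepsilon\to0$.*

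*(b) Suppose that $\varepsilon'=\varepsilon e^{2d}\le1/4$ and $\Lambda=\log(\log(e+A)/\varepsilon')\ge L_0$. With $R_*=\max\{A,\min\{h,\Lambda\}\}$,*

$$
C^{-1}\Phi(R_*,\Lambda)\le N^\uparrow(I,\varepsilon)\le C\,\Phi(R_*,\Lambda).
$$

*If also $\Lambda\to\infty$ and $A/\Lambda\to\infty$, then $N^\uparrow(I,\varepsilon)\sim(2/\pi^2)\Lambda\log(A/\Lambda)$.*

## 5 VERIFICATION APPROACH FOR NEURAL NETWORKS

**Robustness Verification Framework** We use the propagation of Anonymous (2026) in its symbolic form, where both bounds start from the same input variable: $x_l^{(1)}=x_u^{(1)}=x\in X$. Split $W=W_++W_-$ into its positive and negative entries, and set

$$
\begin{aligned}
y_l^{(\ell)}&=W_+^{(\ell)}x_l^{(\ell)}+W_-^{(\ell)}x_u^{(\ell)}+b^{(\ell)},& x_l^{(\ell+1)}&=\sigma_l(y_l^{(\ell)},k),\\
y_u^{(\ell)}&=W_+^{(\ell)}x_u^{(\ell)}+W_-^{(\ell)}x_l^{(\ell)}+b^{(\ell)},& x_u^{(\ell+1)}&=\sigma_u(y_u^{(\ell)},k).
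\end{aligned}
$$

The relaxed margin $\mathcal L_k$ is the minimum of $y_{l,t}^{(m+1)}-y_{u,t'}^{(m+1)}$ over $x\in X$ and $t'\ne t$.

**Soundness and Completeness** Choose $R\ge1$ so that all true hidden pre-activations lie in $[1-R,R-1]$, and use the family (2). Let $\Gamma_1=0$ and $\Gamma_{\ell+1}=\|W^{(\ell+1)}\|_\infty(\Gamma_\ell+1)$, where the norm is the largest absolute row sum. Put $\Gamma=\max\{1,\Gamma_2,\dots,\Gamma_{m+1}\}$.

**Corollary 5.1.** *If $4^k\ge\Gamma$, then $\mathcal L-2\Gamma4^{-k}\le\mathcal L_k\le\mathcal L$. A robust instance is thus certified once $4^k>2\Gamma/\min\{1,\mathcal L\}$, at degree $O(\Lambda\log(e+R))$ with $\Lambda=\log(4^k\log(e+R))$.*

*Proof.* We show by induction that all entries of $y^{(\ell)}-y_l^{(\ell)}$ and $y_u^{(\ell)}-y^{(\ell)}$ lie in $[0,\Gamma_\ell4^{-k}]$. This is clear for $\ell=1$. If it holds for a hidden layer, its relaxed pre-activations lie in $[-R,R]$. As tanh is increasing and 1-Lipschitz, the corresponding post-activation differences lie in $[0,(\Gamma_\ell+1)4^{-k}]$. The affine map completes the step. The degree bound follows from Theorem 4.2 and Lemma 3.1. □

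For rational data, $\log R$ and $\log\Gamma$ can be taken polynomial in the bit size.

The lower bounds also apply to this framework. Consider the two-neuron network with margin function $\tanh x-\tanh x+\gamma$ on $[-R,R]$. It is certified only by an enclosure with gap below $\gamma$, so it requires the degree in Theorem 4.3 with $\varepsilon=\gamma$.

## 6 ANALYTICAL EVALUATION

**Degree Comparison** Table 1 lists leading-order degrees on $[-R,R]$. For fixed $R$, the Lagrange remainder shows that the Taylor-based enclosure of degree $n$ has gap at least a constant times $(2R)^{n+1}/(n+1)!$, which gives the first entry.

| Regime | Anonymous (2026), monotone | Bound of Beckermann et al. (2022), unconstrained | Theorem 4.2, monotone and optimal |
|---|---|---|---|
| $R$ fixed | $\ge L/\log L$ | $\Theta(L)$ | $L/(2\log L)$ |
| $R=L$ | $\ge2L$ | $\frac2{\pi^2}L\log L$ | $\Phi(1,1)\,L$ |
| $R=L^2$ | $\ge2L^2$ | $\frac4{\pi^2}L\log L$ | $\frac2{\pi^2}L\log L$ |
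| $\varepsilon$ fixed | $\ge2R$ | $\Theta(\log R)$ | $\frac2{\pi^2}\log R\log\log R$ |

Table 1: Degree at gap $\varepsilon=e^{-L}$.

**Concluding Remarks and Limitations** The proof of Corollary 5.1 uses the monotonicity of tanh but not that of the bounds. A verifier that has no other use for monotone bounds can therefore drop the term $\log\log(e+R)$. Our results concern the degree in exact arithmetic. We have not optimized the absolute constants, and we make no claim about solver time. An interval shorter than 2 can be enlarged to length 2, but we do not claim optimality for it.

## 7 CONCLUSION

We have determined the optimal degree of rational relaxations of sigmoid and tanh on centered intervals, and attained it with a nested, monotone family. The exact leading constant for strongly asymmetric growing intervals remains open outside the regimes of Theorem 4.5.

## A PROOFS

We write $\|\cdot\|$ for the supremum norm on $[-R,R]$. With $y_j=\pi(j+\frac12)$ for $j\in\mathbb Z$, we have

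$$
\tanh z=\sum_{j\ge0}\frac{2z}{z^2+y_j^2}=\lim_{J\to\infty}\sum_{-J\le j<J}\frac1{z-iy_j}.\tag{3}
$$

### A.1 PROOF OF LEMMA 3.1

*Proof.* Homogeneity is immediate from (1). The derivative $\partial_L\Phi=K(\cos\theta)/(\pi K(\sin\theta))$ is positive and decreasing. So $\Phi$ is increasing and concave in $L$, and it vanishes as $L\to0$. This gives the inequality for $\lambda\ge1$ and, by homogeneity, monotonicity in $R$.

We use $K(0)=\pi/2$ and $K(\cos t)=\log(4/t)+o(1)$ as $t\to0$. For $\theta\to0$, they give $L/R=2\theta+O(\theta^3)$ and $\Phi/R=\frac4{\pi^2}\theta(\log(4e/\theta)+o(1))$. For $v=\theta/\cos\theta\to\infty$, they give $L/R\sim\frac4\pi v\log v$ and $\Phi/R\sim\frac2\pi v$. Eliminating $\theta$ and $v$ proves the two asymptotics. □

In particular,

$$
\Phi(R,L)\ge\Phi(1,L)\ge C^{-1}L/\log L\qquad(R\ge1,\ L\ge\log4).\tag{4}
$$

### A.2 A CONSTRAINED EQUILIBRIUM MEASURE

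Fix $R\ge1$ and $L\ge L_0$, and write $\Phi=\Phi(R,L)$. The map $z=iR/\sinh s$ sends the strip $|\mathrm{Im}\,s|<\pi/2$ conformally onto $\Omega=\widehat{\mathbb C}\setminus[-R,R]$. The boundary point $t\pm i\pi/2$ goes to $\pm R/\cosh t$. The point $z=iy$ corresponds to the real number $s=\mathrm{arsinh}(R/y)$, and

$$
|ds/dy|=\omega(y):=\frac{R}{|y|\sqrt{y^2+R^2}}.
$$

We describe points and measures on the imaginary axis in either coordinate, and put $s_j=\mathrm{arsinh}(R/y_j)$. For real $s,s'$, the Green function of the strip is $g(s-s')$, where $g(t)=\log\coth(|t|/2)$.

**Lemma A.1.** *There is an even measure $\mu$ on the imaginary axis, of mass $\Phi$, and a number $a>0$ such that:*

1. *its density in $y$ is positive, at most $1/\pi$, and equal to $1/\pi$ for $|y|\le a$;*
2. *its density in $s$ is at most $L^2$;*
3. *$g*\mu\le L/2$ everywhere, with equality where $|y|\ge a$.*

*Proof.* Let $b=R\tan t$ with $0<t<\pi/2$. By the Schwarz–Christoffel formula, $\int_0^z((R^2-\zeta^2)(b^2+\zeta^2))^{-1/2}d\zeta$ maps the first quadrant onto a rectangle of width and height

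$$
X_b=\frac{K(\cos t)}{\sqrt{R^2+b^2}},\qquad Y_b=\frac{K(\sin t)}{\sqrt{R^2+b^2}}.
$$

The segment $[0,R]$ goes to the bottom side, and $[ib,i\infty]$ goes to the top side. Let $U_b$ be the imaginary part of this map, extended evenly across both axes. It is continuous, vanishes on $[-R,R]$, and takes its maximum $Y_b$ on $\{iy:|y|\ge b\}$. By reflection, it is harmonic elsewhere.

Hence $U_b$ is the Green potential in $\Omega$ of its Riesz measure $\mu_b$, which has no atoms because $U_b$ is bounded. The jump of the normal derivative shows that $\mu_b$ has density $\pi^{-1}((y^2-b^2)(y^2+R^2))^{-1/2}$ on $|y|>b$. Its mass is therefore $2X_b/\pi$.

With $\theta$ from (1), put $a=R\tan\theta$ and

$$
\mu=\frac2\pi\int_0^a\Big(R+b\arctan\frac bR\Big)\mu_b\,db .
$$

We have $(R+b\arctan(b/R))\,db/\sqrt{R^2+b^2}=R\,d(t/\cos t)$. So (1) gives the mass and property 3. The density of $\mu$ at $y>0$ is

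$$
\frac{2}{\pi^2\sqrt{y^2+R^2}}\int_0^{\min(a,y)}\frac{R+b\arctan(b/R)}{\sqrt{y^2-b^2}}\,db .
$$

Integration by parts shows that the integral over all of $[0,y]$ equals

$$
\frac{\pi R}2+\int_0^y\frac{R\sqrt{y^2-b^2}}{R^2+b^2}\,db=\frac\pi2\sqrt{y^2+R^2}.
$$

This proves property 1. Dividing by $\omega(y)$, we see that the density in $s$ is at most

$$
\frac2{\pi^2}\Big(1+\frac{\pi a}{2R}\Big)\,y\arcsin\min\{1,a/y\}\le\frac a\pi\Big(1+\frac{\pi a}{2R}\Big).
$$

Finally, $K\ge\pi/2$ and $(t/\cos t)'\ge1/\cos^2t$ imply $a\le L/2$. This proves property 2. □

**Quantiles.** Let $M$ be the number of integers $j\ge0$ with $j+\frac12<\Phi/2$, so that $|2M-\Phi|\le1$. For $0\le j<M$, define $\eta_j$ by $\mu(\{0<y<\eta_j\})=j+\frac12$, and put $\xi_j=\mathrm{arsinh}(R/\eta_j)$. By property 1, $\eta_j=y_j$ whenever $0<y_j\le a$.

**Truncation.** For $0<\rho\le1$, let $g_\rho=\min\{g,g(\rho)\}$, and note that $g(\rho)\le\log(3/\rho)$. The superlevel sets of $g_\rho$ are intervals. Integrating over the levels shows that, if $\nu_1(J)\le\nu_2(J)+D$ for all $s$-intervals $J$, then

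$$
g_\rho*\nu_1\le g_\rho*\nu_2+D\log(3/\rho).\tag{5}
$$

### A.3 PROOF OF THEOREM 4.2

**Proposition A.2.** *Let $R\ge1$ and $L\ge L_0$. There are functions $r$ of the form of $r_k$ in (2), with $2M\le\Phi(R,L)+1$, as follows.*

*(i) One satisfies $\|r-\tanh\|\le L^{12}e^{-L}$.*

*(ii) If $L^{12}e^{-L}\log(e+R)\le1$, another satisfies $r'>0$ on $[-R,R]$ and $\|r-\tanh\|\le L^{12}e^{-L}\log(e+R)$.*

*Proof.* **Step 1: A Blaschke product that is small at the poles.** Put

$$
B_0(s)=\prod_{j<M}\tanh\frac{s-\xi_j}2\tanh\frac{s+\xi_j}2=\prod_{j<M}\frac{\cosh s-\cosh\xi_j}{\cosh s+\cosh\xi_j}.
$$

The counting measure $\nu$ of the points $\pm\xi_j$ differs from $\mu$ by at most 2 on every interval. Take $\rho=L^{-2}$. Since $\int(g-g_\rho)=2\int_0^\rho t/\sinh t\,dt\le2\rho$, property 2 gives $(g-g_\rho)*\mu\le2$. By (5) and property 3,

$$
-\log|B_0|=g*\nu\ge L/2-2-2\log(3L^2)\qquad\text{where }|y|\ge a.
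$$

At the poles with $|y_j|\le a$, the product $B_0$ vanishes. Hence $B_0(s_j)^2\le CL^8e^{-L}$ for all $j$.

Write $w=z^2$, $v=\cosh s$ and $v_j=\cosh\xi_j$, so that $v^2=1-R^2/w$. Then

$$
\frac12\Big(B_0+\frac1{B_0}\Big)=\frac{\prod(v-v_j)^2+\prod(v+v_j)^2}{2\prod(v^2-v_j^2)}=\frac{P(w)}{Q(w)},\qquad Q(w)=\prod_{j<M}(w+\eta_j^2).
$$

The numerator of the middle expression is even in $v$ and positive for real $v$. So $P$ is a real polynomial of degree $M$ without negative zeros. Since $|B_0|=1$ on the boundary of the strip, and $B_0$ is real for real $s$,

$$
|P/Q|\le1\ \text{ on }[0,R^2],\qquad (Q/P)^2(-y_j^2)\le4B_0(s_j)^2\le CL^8e^{-L}.\tag{6}
$$

**Step 2: A steeper function with the same poles.** Let $T_J(x)=\sum_{j\ge J}2x/(x^2+y_j^2)$. Summing the identities $x/(x^2+y_j^2)=\int_0^\infty e^{-y_ju}\sin(xu)\,du$ gives

$$
T_J(x)=\int_0^\infty\frac{e^{-\pi Ju}\sin(xu)}{\sinh(\pi u/2)}\,du .
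$$

For $J\ge1$, the derivative $T_J'$ is therefore the convolution of $T_0'=\mathrm{sech}^2$ with the Poisson kernel $J/(x^2+\pi^2J^2)$. Put $H=\sum_{J\ge1}T_J/J$. Then $H'$ is the convolution of $\mathrm{sech}^2$ with $\sum_{J\ge1}(x^2+\pi^2J^2)^{-1}$, and this sum is comparable to $1/(1+|x|)$. Consequently,

$$
\frac{C^{-1}}{1+|x|}\le H'(x)\le\frac{C}{1+|x|},\qquad\|H\|\le C\log(e+R).\tag{7}
$$

Let $F=\tanh+\delta H$, with $\delta=0$ for (i) and $\delta=L^{11}e^{-L}$ for (ii). Then $\|F\|\le C$, and $F(x)=xS(x^2)$ with

$$
S(w)=\sum_{j\ge0}\frac{2c_j}{w+y_j^2},\qquad c_j=1+\delta\sum_{J=1}^j\frac1J .
$$

**Step 3: Gauss quadrature.** Let the measure $\tau$ have mass $2c_j/P(-y_j^2)^2$ at $-y_j^2$ for each $j\ge0$. Its moments up to order $2M-1$ are finite, because $\sum c_j/y_j^2<\infty$. It therefore has a Gauss rule with nodes $-p_1,\dots,-p_M<-\pi^2/4$ and weights $\lambda_i>0$, which is exact up to degree $2M-1$. Set

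$$
\beta_i=\lambda_iP(-p_i)^2,\qquad\widehat S(w)=\sum_i\frac{\beta_i}{w+p_i},\qquad r(x)=x\widehat S(x^2).
$$

Let $\mathcal E$ denote the integral against $d\tau(t)$ minus the Gauss rule. Fix $w\ge0$ and a polynomial $V$ of degree at most $M$. Then $(V(t)^2-V(w)^2)/(w-t)$ is a polynomial in $t$ of degree below $2M$, so

$$
\mathcal E\Big[\frac{V(t)^2}{w-t}\Big]=V(w)^2\,\mathcal E\Big[\frac1{w-t}\Big].
$$

We use three choices of $V$:

- For $V=P$, the left side is $S(w)-\widehat S(w)$.
- For $V=\prod_i(t+p_i)$, it is nonnegative.
- For $V=Q$, it is at most $\int Q(t)^2(w-t)^{-1}d\tau\le CL^8e^{-L}S(w)$, by (6).

With the first part of (6), we obtain $0\le S-\widehat S\le CL^8e^{-L}S$ on $[0,R^2]$. Thus $\|F-r\|\le CL^8e^{-L}$. Together with (7), this proves both error bounds.

**Step 4: Monotonicity in case (ii).** As $r$ is odd, it suffices to treat $x\in[0,R]$. Put $\varrho=(1+x)/8$. For $|z-x|\le\varrho$ and $p\ge\pi^2/4$,

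$$
|z^2-x^2|\le\tfrac{17}{64}(1+x)^2\le\tfrac12(x^2+p).
$$

On this disc, $|F(z)|$ and $|r(z)|$ are therefore at most $2|z|S(x^2)\le2S(0)+4F(x)\le C$.

Consider the Taylor polynomial of $F-r$ at $x$ of degree $\lceil L\rceil$. By Cauchy's estimates, it differs from $F-r$ by at most $C3^{-L}$ on $[x-\varrho/3,x]\subset[-R,R]$. It is thus bounded there by $CL^8e^{-L}$. Markov's inequality on this segment gives

$$
|F'(x)-r'(x)|\le CL^{10}e^{-L}/(1+x).
$$

By (7), $F'(x)\ge C^{-1}L^{11}e^{-L}/(1+x)$. Hence $r'(x)>0$ for $L\ge L_0$. □

*Proof of Theorem 4.2.* Let $0<\varepsilon\le1/4$ and $\Lambda=\log(\log(e+R)/\varepsilon)$. Put $L=\Lambda+C_1\log\Lambda$. Since $\Lambda\ge\log4>1$, a large absolute $C_1$ ensures $L\ge L_0$ and $L^{12}e^{-L}\le e^{-\Lambda}/4$. Proposition A.2(ii), Lemma 3.1 and (4) give an increasing $r$ with

$$
\|r-\tanh\|\le\varepsilon/4,\qquad\deg r\le\Phi(R,\Lambda)(1+C\log\Lambda/\Lambda).\tag{8}
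$$

Let $r_k$ be this function for $\varepsilon=4^{-k}$. Each bound in (2) then lies on the correct side of tanh, at a distance in $[\frac144^{-k},\frac344^{-k}]$. These ranges are disjoint for different $k$, so the bounds are strictly nested. □

### A.4 PROOF OF THEOREM 4.3

Let $r$ be a real rational function of degree $n$ without poles in $[-R,R]$. We regard it as a function on the strip, where it has poles $\zeta_1,\dots,\zeta_n$, listed with multiplicity. For $u\in\mathbb R$, put

$$
B(s)=\prod_{i=1}^n\frac{e^s-e^{\zeta_i}}{e^s+e^{\overline{\zeta_i}}},\qquad\phi(s)=\mathrm{sech}^2\frac s2,\qquad G_u(s)=B(s)\,\overline{B(\bar s)}\,\phi(s-u).
$$

Both $G_u$ and $rG_u$ are holomorphic in the strip. Throughout the strip, $|B|\le1$ and $|\phi(s)|\le4e^{-|\mathrm{Re}\,s|}$. On the boundary, $|B|=1$ and $|G_u(t\pm i\pi/2)|=2/\cosh(t-u)$. On the real line, $G_u(t)=|B(t)|^2\phi(t-u)$.

**Proposition A.3** (General lower bound)**.** *If $R\ge1$, $L\ge L_0$ and $\|r-\tanh\|\le\varepsilon:=L^{-28}e^{-L}$, then $n\ge\Phi(R,L)-5$.*

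*Proof.* **Step 1: $B$ is small on average at the poles.** The residue of $1/(z(s)-iy_j)$ at $s_j$ is $i\omega(y_j)$. Subtract $r$ from a partial sum in (3), multiply by $G_u$, and integrate over the boundary of the strip. The partial sums converge uniformly on $[-R,R]$, so the residue theorem gives

$$
2\pi\sum_{j\in\mathbb Z}\omega(y_j)|B(s_j)|^2\phi(s_j-u)\le4\pi\varepsilon .
$$

For an interval $J$ of length at most 2, we take $u$ to be its midpoint and obtain

$$
\sum_{s_j\in J}\omega(y_j)|B(s_j)|^2\le3\varepsilon.\tag{9}
$$

**Step 2: Separated points where $B$ is small.** For $j\ge0$, put $\Delta_j=s_j-s_{j+1}=\int_{y_j}^{y_{j+1}}\omega$. Then $\Delta_j\le\pi\omega(y_j)$. Also $\Delta_j\le9\Delta_{j+1}$, because $\omega(y)\le9\omega(y+\pi)$ for $y\ge\pi/2$.

Each cell $(\xi_{i+1},\xi_i]$, $0\le i\le M-2$, has $\mu$-mass one. By Lemma A.1, its length is at least $L^{-2}$ in $s$ and at least $\pi$ in $y$. So it contains a pole of tanh. Let $\xi_i'=s_j$ be the largest one. Then $\xi_i-\xi_i'\le\Delta_{j-1}\le9\Delta_j$ if $j\ge1$, and $\xi_i=\xi_i'$ if $j=0$. For $i\le M-3$, we also have $\Delta_j\le\xi_i'-\xi_{i+1}'$, so

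$$
L^{-2}\le\xi_i-\xi_{i+1}'\le10(\xi_i'-\xi_{i+1}'),\qquad\xi_i'>\xi_{M-2}>L^{-2}.
$$

For $i\le M-3$, the window $[\xi_i'-L^{-3},\xi_i']$ is covered by the intervals $[s_{j+1},s_j]$ with $s_j$ in the window. The weights $\omega(y_j)$ of its poles therefore sum to at least $L^{-3}/\pi$. By (9), the window contains a point $\xi$ with $|B(\xi)|^2\le3\pi L^3\varepsilon$.

Choose one such point in each window, and do the same on the negative axis. The resulting set $\Sigma$ is $L^{-3}$-separated and has $2(M-2)\ge\Phi-5$ points. Each point lies within $L^{-3}$ of its own cell. Enlarging an interval $J$ by $L^{-3}$ on each side adds mass at most $2/L$, so $\#(\Sigma\cap J)\le\mu(J)+3$.

**Step 3: Counting zeros.** For $\xi\in\Sigma$, let $B_\xi(s)=\prod_{\xi'\in\Sigma\setminus\{\xi\}}\tanh((s-\xi')/2)$. Separation, (5) with $\rho=L^{-3}$, and property 3 give

$$
-\log|B_\xi(\xi)|\le L/2+3\log(3L^3).
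$$

The function

$$
\Psi(s)=\sum_{\xi\in\Sigma}B(\xi)\frac{B_\xi(s)}{B_\xi(\xi)}\phi(s-\xi)
$$

agrees with $B$ on $\Sigma$. Separation also gives $\sum_\xi|\phi(s-\xi)|\le CL^3$. On the closed strip, we thus have

$$
|\Psi|\le C\,(L^3\varepsilon)^{1/2}\cdot L^9e^{L/2}\cdot L^3=CL^{-1/2}<1 .
$$

Both $B$ and $\Psi$ are rational in $e^s$, without poles in the closed right half-plane or at infinity. By Rouché's theorem, $B-\Psi$ has exactly $n$ zeros in the strip. It vanishes on $\Sigma$, so $n\ge\Phi-5$. □

**Proposition A.4** (Monotone lower bound)**.** *Let $r$ be nondecreasing on $[-R,R]$ with $\|r-\tanh\|\le\varepsilon\le1/4$. If $\Lambda=\log(\log(e+R)/\varepsilon)\ge L_0$ and $\log(e+R)\ge\Lambda^2$, then $n\ge(1-C/\Lambda)\Phi(R,\Lambda)$.*

*Proof.* Put $r_\pm(t)=r(\pm R/\cosh t)$ and $T=\log R-2\Lambda=(1-O(1/\Lambda))\log(e+R)$. For $|t|\le T+\Lambda$, we have $R/\cosh t\ge e^\Lambda\ge1/\varepsilon$, and hence $|r_\pm(t)\mp1|\le2\varepsilon$. Each $r_\pm$ is monotone on both half-lines. Its variation is therefore at most $8\varepsilon$ on $|t|\le T+\Lambda$, and at most 5 on $\mathbb R$.

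Let $Z(u)=\int_{\mathbb R}|B(t)|^2\phi(t-u)\,dt$. By Cauchy's theorem, the integral of $G_u$ along either boundary line is $Z(u)$, and the integrals of $rG_u$ along the two lines agree. Thus

$$
(r_+(u)-r_-(u))Z(u)=\sum_\pm\pm\int_{\mathbb R}\big(r_\pm(u)-r_\pm(t)\big)G_u(t\pm i\pi/2)\,dt .
$$

For $|u|\le T$, we have $r_+(u)-r_-(u)\ge1$, so

$$
Z(u)\le4\sum_\pm\int_{\mathbb R}|r_\pm(t)-r_\pm(u)|e^{-|t-u|}dt\le4\sum_\pm\int_{\mathbb R}|r_\pm'(t)|e^{-|t-u|}dt .
$$

The integral $\int_{-T}^Te^{-|t-u|}du$ is always at most 2, and it is at most $e^{-\Lambda}\le\varepsilon$ for $|t|>T+\Lambda$. The two variation bounds give

$$
\int_{-T}^T|B(t)|^2dt\le C\int_{-T}^TZ(u)\,du\le C\varepsilon.\tag{10}
$$

By the triangle inequality, the $i$-th factor of $B(t)$ has modulus at least $|\tanh((t-\mathrm{Re}\,\zeta_i)/2)|$. Since $\int_{\mathbb R}g=\pi^2/2$, we get Newman's inequality $\int_{-T}^T\log|B|^2\ge-\pi^2n$. Jensen's inequality and (10) now yield $-\pi^2n/(2T)\le\log(C\varepsilon/T)$. Therefore

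$$
n\ge\frac{2T}{\pi^2}(\Lambda-C)\ge\Big(1-\frac C\Lambda\Big)\frac2{\pi^2}\Lambda\log R .
$$

Under our hypotheses, Lemma 3.1 gives $\Phi(R,\Lambda)\le\frac2{\pi^2}\Lambda\log R$, which completes the proof. □

*Proof of Theorem 4.3.* **Upper bounds.** For $N^\uparrow$, take $r\pm\varepsilon/2$ with $r$ from (8). For $N$, repeat the derivation of (8) with Proposition A.2(i) and with $\log(1/\varepsilon)$ in place of $\Lambda$.

**Lower bounds.** Either member of an enclosure approximates tanh to within the gap. The lower bound for $N$ is trivial when $L$ is bounded. For large $L$, put $L'=L-28\log L$, so that $\varepsilon\le(L')^{-28}e^{-L'}$. Proposition A.3, Lemma 3.1 and (4) give

$$
N\ge\Phi(R,L')-5\ge\Phi(R,L)(1-C\log L/L).
$$

For $N^\uparrow$, we may likewise assume that $\Lambda$ is large. If $\log(e+R)\ge\Lambda^2$, Proposition A.4 applies. Otherwise $L\ge\Lambda-2\log\Lambda$, and the claim follows from $N^\uparrow\ge N$ and Lemma 3.1. □

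### A.5 PROOF OF THEOREM 4.5

*Proof.* **The family.** Take an optimal monotone enclosure with gap at most $4^{-k}/2$, which exists by the upper bound in (b). Add $4^{-k}/4$ to its lower member. The result $r_k$ has error at most $4^{-k}/4$, so the bounds $r_k\pm4^{-k}/2$ are nested as in the proof of Theorem 4.2.

**Translation.** Suppose that $|r-\tanh|\le\eta$ on an interval $J$. For $c\in\mathbb R$, define

$$
r^c(x+c)=\frac{r(x)+\tanh c}{1+r(x)\tanh c}.
$$

Assume that $2\eta\le1+\tanh x\tanh c$ on $J$. Then the denominator is at least $\frac12(1+\tanh x\tanh c)>0$, so the map $r\mapsto r^c$ preserves degree and monotonicity. By the addition formula, the error of $r^c$ at $x+c$ is at most $2\eta\cosh^2x/\cosh^2(x+c)$. We use two cases:

- (T1) If $\eta\le e^{-2|c|}/2$, the error on $J+c$ is at most $2e^{2|c|}\eta$.
- (T2) If $J\subset[0,\infty)$, $c\ge0$ and $\eta\le1/2$, it is at most $8e^{-2c}\eta$.

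**Part (a).** Apply (T1) in both directions between $I$ and $[-h,h]$. This changes $L=\log(1/\varepsilon)$ by a bounded amount. For fixed $h$, we have $\Phi(h,L)=O(L/\log L)$, so the relative error in Theorem 4.3 amounts to an additive $O(1)$.

**Part (b), lower bound.** If $A\ge\Lambda$, then $d=0$ and $R_*=A$, and we apply Theorem 4.3 to $[-A,A]\subset I$.

If $A<\Lambda$, put $h'=\min\{h,\Lambda/8\}\ge\max\{1,R_*/8\}$. Then $I$ contains an interval $[c-h',c+h']$ with $|c|\le d+h'$, and

$$
2e^{2|c|}\varepsilon\le2e^{-3\Lambda/4}\log(e+\Lambda)\le\tfrac12e^{-\Lambda/2}.
$$

By (T1), Theorem 4.3 and Lemma 3.1,

$$
N^\uparrow(I,\varepsilon)\ge N([-h',h'],e^{-\Lambda/2})\ge\tfrac12\Phi(h',\Lambda/2)\ge\tfrac1{16}\Phi(R_*,\Lambda).
$$

**Part (b), upper bound.** By symmetry, assume $x_l+x_u\ge0$. Then $J=I-d$ lies in both $[-A,\infty)$ and $[-2h,2h]$. It suffices to find an increasing approximant on $J$ with error at most $\varepsilon'/16$. Indeed, this gives error at most $\varepsilon/2$ on $I$, directly if $d=0$ and by (T2) if $d>0$.

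If $h\le\Lambda$, then $R_*=h$, and (8) on $[-2h,2h]$ gives degree $O(\Phi(h,\Lambda))$.

If $h>\Lambda$, then $R_*=\max\{A,\Lambda\}$. Put $R=8R_*$ and $\eta=\varepsilon'/64\ge e^{-\Lambda}/64$. By (8), there is an $r$ of the form in (2) that is increasing on $[-R,R]$, has error at most $\eta$ there, and has degree at most $\Phi(8R_*,\Lambda)(1+C\log\Lambda/\Lambda)$. We join it to a constant by a rational switch, following the idea of Siu et al. (1994), and add a small increasing term. With $q=\lceil3\Lambda\rceil$, so that $2^{-q}\le e^{-2\Lambda}$, set

$$
\chi(x)=\frac1{1+\big(\frac{x+R_*}{4R_*}\big)^q},\qquad\widetilde r=1+\eta-(1+\eta-r)\chi+\frac{\eta x}{x+R}.
$$

On $[-R_*,R]$, both $1+\eta-r$ and $\chi$ are positive and decreasing, so $\widetilde r$ increases. For $x\ge R$, the form of $r$ gives $0\le r\le2x/R$ and $|r'|\le2/R$. We also have $\chi\le2^{-q}(R/x)^q$ and $|\chi'|\le q\chi/x$ there. Hence

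$$
\big|\big((1+\eta-r)\chi\big)'\big|\le\frac{4q2^{-q}R}{x^2}<\frac{\eta R}{(x+R)^2},
$$

so $\widetilde r$ increases on all of $[-R_*,\infty)$. Its error is

$$
\widetilde r-\tanh=\chi\,(r-\tanh)+(1-\chi)(1+\eta-\tanh)+\frac{\eta x}{x+R}.
$$

By the bounds above, the first and last terms have modulus at most $\eta$. The middle term is at most $3\cdot2^{-q}$ for $|x|\le R_*$, and at most $\eta+2e^{-2\Lambda}$ for $x\ge R_*$. The total is at most $4\eta=\varepsilon'/16$.

Finally, $\deg\widetilde r\le\deg r+q+1=O(\Phi(R_*,\Lambda))$, because $\Phi(R_*,\Lambda)\ge\Lambda\Phi(1,1)$. If $\Lambda\to\infty$ and $A/\Lambda\to\infty$, Lemma 3.1 shows that this degree bound and the lower bound from $[-A,A]$ are both asymptotic to $(2/\pi^2)\Lambda\log(A/\Lambda)$. □
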